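# Adaptive Anonymity under Sustained Attack via Maximum-Entropy Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A table anonymized by $b$-matching can withstand one guess and still expose many users to a sequence of guesses. We show that every such table can be repaired cheaply. If all users request anonymity at least $\delta$, it suffices to blank $O(n/\delta)$ of the $n$ records and to draw the hidden matching with maximum entropy. Each user then keeps their own level up to a factor $1+\eta$, and an adaptive adversary who knows the data and the algorithm does at most a constant factor better than against $k$-anonymity. The order $n/\delta$ is optimal. The proof rests on a new correlation inequality. In a maximum-entropy bipartite matching, any $k$ edges appear together with probability at most $(\mathrm e+\eta)^k$ times the product of their marginals, provided the slack on one side is a large constant times the largest marginal.

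## 1 Introduction

In $k$-anonymity [2], individuals are hidden in groups of identical records. Choromanski, Jebara and Tang [1] replace the groups by a $b$-matching, which saves suppressions and lets user $i$ choose a personal level $\delta_i$. They ask whether this relaxation withstands a *sustained* attack as well as groups do. Their guarantees count the records that remain possible for a user. Such a count does not by itself bound the adversary's chance of success, since the possibilities need not be equally likely.

Related models appear in [3, 4, 5]. Wong, Mamoulis and Cheung [3] choose the hidden matching among $\delta$ disjoint perfect matchings, which controls a single guess. Infeld [6] supports groups by showing that they maximize the number of perfect matchings. To our knowledge, no earlier method controls arbitrary sequences of guesses on a general compatibility graph. This article gives one, and determines its cost up to a constant factor.

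§ 2 sets up the model. § 3 gives the algorithm, the main theorem and the correlation inequality. § 4 derives guarantees against attacks, a matching lower bound, and a result for symmetric graphs that needs no blanking. The Supplement contains the proofs.

## 2 Adaptive anonymity and randomized releases

The data-set is $\mathbf X\in\mathbb Z^{n\times d}$, and user $i$ requests an integer level $\delta_i\le n$. Put $\delta=\min_i\delta_i$. A *table* $\mathbf Y$ consists of $n$ records in $(\mathbb Z\cup\{*\})^d$. Its *compatibility graph* joins a user to a record if they agree wherever the record has no star. To *blank* a record is to replace all its entries by stars. This lowers the utility $1-\#(*)/(nd)$ by at most $1/n$.

A *release* is a table together with a random perfect matching $M$ of its compatibility graph. Each user's key is published beside the record matched to that user. As in [1], the keys themselves say nothing about their owners. The adversary knows $\mathbf X$, the table and the law of $M$, and wants to learn pairs of $M$.

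**Definition 2.1** *A table is* admissible *if its compatibility graph supports a doubly stochastic matrix $P$ with $P_{ij}\le1/\delta_i$ for every user $i$ and record $j$.*

By Birkhoff's theorem, these are exactly the tables for which some release holds every single guess about user $i$ to probability $1/\delta_i$. The matrix $P$ can be found by maximum flow. For equal levels, every table with a $\delta$-regular graph is admissible.

**Definition 2.2** *A release is* $(\eta,c)$-resilient *if, for every set $C$ of at most $c$ pairs with $\Pr(C\subseteq M)>0$,*

$$\Pr\big((i,j)\in M\mid C\subseteq M\big)\le\frac{1+\eta}{\delta_i}\quad\text{for all }(i,j)\notin C,\tag{R1}$$

$$\Pr(F\subseteq M\mid C\subseteq M)\le(\mathrm e+\eta)^{|F|}\prod_{(i,j)\in F}\Pr\big((i,j)\in M\big)\quad\text{for all $F$ disjoint from }C.\tag{R2}$$

Here $C$ is the set of leaked pairs. The size of $F$ is unrestricted, which is what allows (R2) to control attacks of any length.

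## 3 Repair algorithm

Let $z\ge0$ be a matrix on $A\times B$ with $\sum_w z_{vw}=1$ for every $v\in A$. Suppose every $w\in B$ has positive *slack* $p_w=1-\sum_vz_{vw}$. Write $\mu_z$ for the law of maximum entropy among random matchings that cover $A$ and have edge marginals $z$.

In the algorithm, $\varepsilon$ is a small multiple of $\eta$, and $K_0$ is a large constant depending on $\varepsilon$.

---

**Algorithm 1** blanking and maximum-entropy matching

1. Find $P$ as in definition 2.1.
2. Set $a_i=2K_0(c+1)/\delta$ for all $i$, or $a_i=2K_0(c+1+\ln\delta_i)/\delta_i$ for all $i$, whichever has the smaller sum.
3. Use lemma 9.1 to find a set $U$ of records and a fractional assignment $z\le(1+\varepsilon)P$ of the other records that leaves user $i$ slack at least $\min(1,a_i)$.
4. Draw a matching from $\mu_z$.
5. Blank the records of $U$ and assign them to the unmatched users by a uniformly random bijection.

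---

**Theorem 1** *For every $\eta\in(0,1)$ there is a constant $K$ with the following property. For every admissible table and every integer $0\le c\le\eta n/4$, an $(\eta,c)$-resilient release can be obtained by blanking at most*

$$K\cdot\min\Big\{\frac{(c+1)\,n}{\delta},\ \sum_{i=1}^n\frac{c+1+\ln\delta_i}{\delta_i}\Big\}$$

*records and changing no others. For fixed $\eta$, the release is produced in randomized polynomial time, with a preprocessing step that fails with probability at most $2^{-n}$.*

The main work is the following inequality.

**Theorem 2** *For every $\eta>0$ there is a constant $K$ with the following property. Let $M\sim\mu_z$ and let $c\ge0$ be an integer. Assume one of these conditions:*

*(a) $p_w\ge K(c+1)\gamma$ for all $w\in B$, where $\gamma=\max_{v,w} z_{vw}$;*

*(b) $p_w\ge K\gamma_w\,(c+1+\ln(1/\gamma_w))$ for all $w\in B$, where $\gamma_w\in(0,1]$ and $\gamma_w\ge\max_vz_{vw}$.*

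*Let $\mathcal E$ be an event of positive probability that specifies, for each of at most $c$ vertices of $B$, its partner or that it is unmatched. Let $F$ be a set of edges and let $J\subseteq B$, both avoiding those vertices. Then*

$$\Pr(F\subseteq M,\ J\text{ is unmatched}\mid\mathcal E)\le \mathrm e^{|F|}(1+\eta)^{|F|+|J|}\prod_{vw\in F}z_{vw}\prod_{w\in J}p_w .$$

*If $|F|=1$ and $J=\emptyset$, the factor $\mathrm e$ may be omitted.*

No density, expansion or girth assumption is made. The closest results known to us are these.

- Kahn and Kayll [10] prove approximate independence of distant edges in hard-core matchings with constant slack. Kahn and Kim [11] treat uniform matchings of $\delta$-regular graphs, where the slack is about $\delta^{-1/2}$. Theorem 2 needs only slack $O(1/\delta)$.
- Dependent rounding gives product bounds for edges at a common vertex [7], or for restricted edge sets when the output need not be a matching [9].
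- The tail bounds of Chekuri, Vondrák and Zenklusen [8] hold for all edge sets, but their exponent is multiplied by the slack. For an edge set of total marginal $m$, theorem 2 bounds the probability of using $s$ of its edges by $(\mathrm e(1+\eta)m)^s/s!$, with no such loss.
- Bounds of the form $O(1/n)^{|F|}$, called spread bounds, are known for perfect matchings in dense settings [12].

Our proof uses the recursion behind Godsil's path tree [13] and the concavity of effective resistance [14]. It replaces a derivative by a shift of variables, an idea taken from Gurvits [15] and from the barrier method of Marcus, Spielman and Srivastava [16]. The new ingredients are a pair of barriers, one for each side of the graph, and a preliminary deformation that removes the logarithm in case (a).

## 4 Privacy guarantees

The adversary may take two kinds of action, adaptively and in any order. A *guess* asks whether $(i,j)\in M$ and has price $1/\delta_i$. A *corruption* reveals the record of a chosen user and has price $1$. A user is *identified* by a correct guess or by a corruption.

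### 4.1 One-time attack

Condition (R1) protects every user individually. Whichever $c$ pairs have leaked, a guess about any other user $i$ succeeds with probability at most $(1+\eta)/\delta_i$.

### 4.2 Sustained attack on cliques

The benchmark is $k$-anonymity with $k=\delta$ and a uniform matching in each clique. By exhausting one user's candidates after another, an adversary with budget $T\le n$ identifies $\lfloor T\rfloor$ users through guesses alone.

A given perfect matching of one clique has probability $1/\delta!=((\mathrm e-o(1))/\delta)^\delta$. So cliques also need the constant $\mathrm e$ in (R2).

In fact no release does better. Suppose its marginals are at most $1/k$ and (R2) holds with constant $\rho$. Summing over perfect matchings shows that the matrix of marginals has permanent at least $\rho^{-n}$. Each row is a convex combination of rows with $k$ entries equal to $1/k$. Brègman's bound [20] for $0/1$ matrices with row sums $k$ is $(k!)^{n/k}$, so this permanent is at most $((k!)^{1/k}/k)^n$. Hence $\rho\ge k/(k!)^{1/k}$, which tends to $\mathrm e$.

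### 4.3 Sustained attack on asymmetric $b$-matching with adaptive anonymity

**Theorem 4.1** *Against a $(1/20,0)$-resilient release, the number $N$ of users identified with budget $T$ satisfies $\Pr(N\ge s)\le(3T)^s/s!$ and $\mathbb EN\le12T$.*

Thus $O(n/\delta)$ blank records bring every admissible table within a constant factor of the benchmark. For example, after any number $c$ of corruptions, a guess about a uniformly random remaining user succeeds with overall probability $O(1/\delta+c/n)$. To see this, let the adversary make one guess per user. The corresponding estimate in [1, theorem 4.2] has order $c^2/\delta$.

The number of blank records cannot be reduced by more than a constant factor.

**Theorem 4.2** *Let $2\le m\le\delta$. For arbitrarily large $n$ there is a table with a $\delta$-regular compatibility graph such that, against any release altering fewer than $n/(m^2\delta)$ of its records, $3\delta$ guesses identify $m$ users with certainty.*

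Take $m=25$ and all levels equal to $\delta\ge25$. Since $9^{25}<25!$, every $(1/20,0)$-resilient release must alter at least $n/(625\delta)$ records of this table.

### 4.4 Sustained attack on symmetric $b$-matching

With $m=\delta$, theorem 4.2 gives an unrepaired regular table in which a third of the guesses succeed. Symmetry rules this out.

**Theorem 4.3** *Suppose the compatibility graph contains a $\delta$-regular spanning subgraph that includes every pair $(i,i)$, and includes $(j,i)$ whenever it includes $(i,j)$. Then there is a release with the same table against which $k$ adaptive guesses identify $O(k/\delta)$ users in expectation, for every $k$. The implied constant is absolute.*

## 5 Discussion

Protection against one guess can always be upgraded to protection against sustained attack, at a utility cost of $O(1/\delta)$. The upgrade applies to any admissible table, however it was computed.

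The lower bound concerns the number of altered records when $c=0$ and the levels are equal. We do not know whether the dependence on $c$, or the logarithm in the adaptive bound, is necessary. The release in theorem 4.3 may swap two users' records, so it need not satisfy (R2). As in [1], the guarantees concern the linking of users to keys and do not address the inference of attributes.

---

# Supplementary Material

## 6 Ratios of matching polynomials

Let $H$ be a bipartite graph with sides $A,B$, symmetric edge weights $\omega_{uv}\ge0$, and vertex activities $\tau_u>0$. Define

$$Z_H(\tau)=\sum_{M}\ \prod_{uv\in M}\omega_{uv}\prod_{u\text{ unmatched}}\tau_u,\qquad r_u^H=\frac{Z_{H-u}}{Z_H}=\partial_u\ln Z_H,\qquad R(H,\tau)=\max_ur_u^H,$$

where $M$ ranges over all matchings and $\partial_u=\partial/\partial\tau_u$. We omit $H$ when it is clear. Put $D_v=\sum_w\omega_{vw}\partial_w$.

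Expanding at $v$ gives $Z_H=(\tau_v+D_v)Z_{H-v}$, and hence

$$1/r_v^H=\tau_v+\sum_w\omega_{vw}\,r_w^{H-v}.\tag{1}$$

For $u\ne v$, apply $\tau_v+D_v$ to $Z_{H-v-u}=r_u^{H-v}Z_{H-v}$ and divide by $Z_H$. This gives

$$r_u^H=r_u^{H-v}+r_v^H\,D_vr_u^{H-v}.\tag{2}$$

**Lemma 6.1**

1. *The ratio $r_u$ is nonincreasing in the activities on the side of $u$, and nondecreasing in the others. Deleting a vertex moves $r_u$ in the same direction as raising its activity.*
2. *$\sum_w\tau_w|\partial_wr_u|=r_u$.*
3. *Let $t$ be the vector of activities on one side $S$, the others being fixed, and let $1/t$ be its coordinatewise inverse. If $u\in S$, then $r_u$ is convex in $t$ and concave in $1/t$. If $u\notin S$, it is concave in $t$ and convex in $1/t$.*
4. *If $D=\sum_{w\in S}b_w\partial_w$ has constant coefficients, then $|D^2r_u|\le2\sum_w(b_w^2/\tau_w)|\partial_wr_u|$.*

**Proof.** Part 1 follows by induction from (1), since deleting $v$ corresponds to the limit $\tau_v\to\infty$.

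Multiply the activities on the side of $u$ by $\lambda$ and divide the others by $\lambda$. By induction from (1), this divides $r_u$ by $\lambda$. Differentiating at $\lambda=1$ and using part 1 gives part 2.

For part 3, let $\mathcal C$ be the class of positive functions $f(t)$ such that both $f$ and $f^*(t)=1/f(1/t)$ are concave. It contains the positive constants and the coordinates, and is closed under positive scaling. Sums and parallel sums $(1/f+1/g)^{-1}$ of positive concave functions are concave, and the map $f\mapsto f^*$ interchanges these two operations. So $\mathcal C$ is closed under both. Induction from (1) now gives $1/r_u\in\mathcal C$ for $u\in S$, and $r_u\in\mathcal C$ for $u\notin S$. Part 3 follows because the reciprocal of a positive concave function is convex.

The curve $t_w(x)=t_w/(1-xb_w/t_w)$ is affine in the coordinates $1/t$. The second derivative of $r_u$ along it at $x=0$ is
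$$D^2r_u+2\sum_w(b_w^2/t_w)\,\partial_wr_u.$$
By part 3, this expression and $D^2r_u$ have opposite weak signs. This gives part 4. ∎

**Lemma 6.2** *Suppose $\omega_{vw}\le\xi\tau_w$ for all $v\in A$ and $w\in B$, and $\xi R(H,\tau)<1$. Then deleting any one vertex lowers $1/R$ by at most $\xi$.*

**Proof.** Let $v\in A$ and $w\in B$. By (2) and lemma 6.1(2), $r_w^H\ge(1-\xi r_v^H)\,r_w^{H-v}$. Therefore
$$r_v^{H-w}/r_v^H=r_w^{H-v}/r_w^H\le1/(1-\xi R).$$
Ratios on the side of the deleted vertex do not increase. ∎

The next lemma says that raising the activity of $v$ can be almost cancelled by raising those of its neighbors.

**Lemma 6.3** *Let $v$ be a vertex on either side with $r_v\le2$ and $\omega_{vw}\le\tau_w/8$ for all $w$. Put $\kappa_v=r_v^2/(1+D_vr_v)$. Then $0<\kappa_v\le4$ and $(\partial_v+\kappa_vD_v)r_v\le0$. For $u\ne v$,*

$$|(\partial_v+\kappa_vD_v)r_u|\le32\sum_w\frac{\omega_{vw}^2}{\tau_w}|\partial_wr_u|.$$

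**Proof.** Write $s=r_v$, $D=D_v$ and $g=r_u^{H-v}$. We have $Ds\ge0$ and $\partial_vs=-s^2$. So $0<\kappa_v\le4$ and $(\partial_v+\kappa_vD)s=-\kappa_v$.

By (2), $r_u=g+sDg$. Hence $\partial_vr_u=-s^2Dg$ and $Dr_u=(1+Ds)Dg+sD^2g$, which give
$$(\partial_v+\kappa_vD)r_u=\kappa_v\,s\,D^2g.$$

Let $E=\sum_w(\omega_{vw}^2/\tau_w)\partial_w$, with coefficients frozen at the point under consideration. The derivatives $\partial_wg$ at neighbors $w$ of $v$ all have one sign. So lemma 6.1(4) gives
$$|D^2g|\le2|Eg|,\qquad |E^2g|\le|Eg|/32.$$
The Hessian of $g$ in these variables is semidefinite, so Cauchy–Schwarz gives $|EDg|\le|Eg|/4$.

In the identity $Er_u=Eg+(Es)Dg+sEDg$, the first two terms have the same sign because $Es\ge0$. Thus $|Er_u|\ge|Eg|/2$. We conclude that $\kappa_vs|D^2g|\le16|Eg|\le32|Er_u|$. ∎

## 7 Deleting many vertices

Throughout this section, $I\subseteq A$, $J\subseteq B$ and $h_w=\sum_{v\in I}\omega_{vw}$.

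**Lemma 7.1** *Let $R(H,\tau)\le R\le2$ and $\xi\le1/12$. Suppose each $w\in B$ has a number $\gamma_w\ge\max_v\omega_{vw}$ with*
$$\gamma_w\big(1+\ln(1+h_w/\tau_w)\big)\le\xi\tau_w.$$
*Then $Z_{H-I-J}(\tau)\le \mathrm e^{(1+18\xi)|I|}\,R^{|I|+|J|}\,Z_H(\tau)$.*

**Proof.** Keep the activities on $A$ fixed and put $\theta=1+12\xi\le2$. We delete the vertices of $I$ one at a time. For the current graph $H'$ we maintain two vectors $t^-,t^+$ of activities on $B$ such that

$$\tau|_B\le t^-\le t^+,\qquad r_w^{H'}(t^-)\le R\ \ (w\in B),\qquad r_u^{H'}(t^+)\le\theta R\ \ (u\in A\cap H').\tag{3}$$

Initially $t^-=\tau|_B$ and $t^+=\theta t^-$. Then (3) holds by lemma 6.1(2).

To delete $v$, put $s=r_v^{H'}(t^-)$ and $b_w=s\,\omega_{vw}$. By monotonicity, $s\le r_v^{H'}(t^+)\le\theta R\le4$. So $b_w\le4\gamma_w\le4\xi\tau_w\le\tau_w/3$. Define the new vectors by

$$\tilde t^-_w=\frac{t^-_w}{1-b_w/t^-_w}=t^-_w+b_w+\frac{b_w^2}{t^-_w-b_w},\qquad \tilde t^+_w=t^+_w+b_w.$$

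*The bounds on the ratios persist.* We have $1/\tilde t^-_w=1/t^-_w-b_w/(t^-_w)^2$. Concavity in $1/t$ and (2) give, for $w\in B$,
$$r_w^{H'-v}(\tilde t^-)\le r_w^{H'-v}(t^-)+sD_vr_w^{H'-v}(t^-)=r_w^{H'}(t^-).$$
For a remaining $u\in A$, concavity in $t$ gives
$$r_u^{H'-v}(\tilde t^+)\le r_u^{H'-v}(t^+)+sD_vr_u^{H'-v}(t^+)\le r_u^{H'}(t^+).$$
The last step uses (2), $D_vr_u^{H'-v}\ge0$ and $s\le r_v^{H'}(t^+)$.

*The vectors stay ordered.* The gap $t_w^+-t_w^-$ starts at $12\xi\tau_w$ and loses $b_w^2/(t^-_w-b_w)$ in each step. Let $\pi$ be $\tau_w$ plus the sum of the earlier values of $b_w$. Then $3b_w\le\pi\le t^-_w$, so
$$\frac{b_w^2}{t^-_w-b_w}\le4\gamma_w\cdot\frac{2b_w}{\pi+b_w}\le8\gamma_w\ln\frac{\pi+b_w}{\pi}.$$
These bounds telescope to at most $8\gamma_w\ln(1+4h_w/\tau_w)\le12\xi\tau_w$. So (3) is maintained.

*The cost of a step.* Each $\partial_w\ln Z$ with $w\in B$ is nonincreasing in the activities on $B$. Also $\tilde t_w^--t_w^-\le b_w/(1-4\xi)$. Using (1),
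$$\ln\frac{Z_{H'-v}(\tilde t^-)}{Z_{H'-v}(t^-)}\le\frac{s\sum_w\omega_{vw}r_w^{H'-v}(t^-)}{1-4\xi}\le\frac1{1-4\xi}\le1+6\xi.$$
Since $Z_{H'-v}(t^-)=sZ_{H'}(t^-)$ and $s\le\theta R$, we get $Z_{H'-v}(\tilde t^-)\le R\,\mathrm e^{1+18\xi}Z_{H'}(t^-)$.

Once $I$ is gone, delete $J$ at the final vector $t^-$. By (3) and lemma 6.1(1), each deletion multiplies $Z$ by at most $R$. Finally, lowering $t^-$ to $\tau|_B$ does not increase $Z_{H-I-J}$. ∎

To remove the logarithm, we first raise the activities at the vertices where $h_w$ is large.

**Lemma 7.2** *Let $L\ge400$ and $L^2\gamma\le1$. Suppose that all weights are at most $\gamma$, that $\sum_v\omega_{uv}\le1$ for every vertex $u$, and that $\tau_w\ge L^2\gamma$ for all $w\in B$. If $R(H,\tau)\le R\le3/2$, then*
$$Z_{H-I-J}(\tau)\le\mathrm e^{|I|}\,\big(R\,\mathrm e^{122/L}\big)^{|I|+|J|}\,Z_H(\tau).$$

**Proof.** The estimates below are valid while all ratios are at most $2$. Along every path used, they bound the ratios by $R\,\mathrm e^{84/L}<2$. By continuity they therefore hold throughout.

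*Step 1: shifting all activities on $A$.* Suppose the activities on $B$ are at least $L^2\gamma$. For $v\in A\setminus\{u\}$, lemma 6.3 gives $|\partial_vr_u|\le8\sum_w\omega_{vw}|\partial_wr_u|$. Also $|\partial_ur_u|=r_u^2\le2r_u$. Summing and using lemma 6.1(2),
$$\sum_{v\in A}|\partial_v\ln r_u|\le2+\frac8{L^2\gamma}\le\frac{10}{L^2\gamma}.$$
So adding or subtracting $L\gamma\mathbf 1_A$, within the positive orthant, changes each $\ln r_u$ by at most $10/L$.

*Step 2: the deformation.* Let $W=(\omega_{uv})$, a symmetric matrix on $A\cup B$, and put $q=\sum_{k\ge0}2^{-k}W^k\mathbf 1_I$. Then
$$\sum_uq_u\le2|I|,\qquad W\mathbf 1_I\le Wq\le2q.$$
For $\lambda\ge L\gamma$ let $S_\lambda=\{v:\gamma q_v\ge\lambda^2\}$. Starting from $\sigma(L\gamma)=\tau+L\gamma\mathbf 1_A$, solve
$$\frac{d\sigma}{d\lambda}=\sum_{v\in S_\lambda}\big(\mathbf 1_v+\kappa_v(\sigma)\,W\mathbf 1_v\big).$$
The set $S_\lambda$ changes finitely often and is eventually empty. Between changes the right side is smooth in $\sigma$, and it is bounded while the ratios are at most $2$. All coordinates of $\sigma$ are nondecreasing and at least $L\gamma$, so lemma 6.3 applies at every vertex.

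A coordinate in $S_\lambda$ grows at rate at least $1$. Hence $\sigma_w\ge\min(\lambda,\sqrt{\gamma q_w})$, and so
$$(W\mathbf 1_{S_\lambda})_w\le\min(1,\,2\gamma q_w/\lambda^2)\le2\sigma_w^2/\lambda^2.$$
By lemmas 6.3 and 6.1(2),
$$\frac{d}{d\lambda}\ln r_u(\sigma)\le32\max_w\frac{\gamma\,(W\mathbf 1_{S_\lambda})_w}{\sigma_w^2}\le\frac{64\gamma}{\lambda^2}.$$
The integral of this bound over $\lambda\ge L\gamma$ is $64/L$.

*Step 3: the cost.* The path $\tau(\lambda)=\sigma(\lambda)-L\gamma\mathbf 1_A$ increases from $\tau$ to an endpoint $\tau^*$. By step 2 and two uses of step 1, its ratios are at most $R\,\mathrm e^{84/L}$. Since $|S_\lambda|\le2\gamma|I|/\lambda^2$,
$$\frac d{d\lambda}\ln Z_H(\tau(\lambda))\le2\cdot5\,|S_\lambda|\le\frac{20\gamma|I|}{\lambda^2}.$$
Thus $Z_H(\tau^*)\le\mathrm e^{20|I|/L}Z_H(\tau)$.

Fix $w\in B$ and put $m=\tau_w^*/\gamma\ge L^2$. From $\tau^*_w\ge\sqrt{\gamma q_w}$ and $h_w\le2q_w$ we get $h_w/\tau_w^*\le2m$. Also $1+\ln(1+2m)\le\sqrt m\le m/L$. So lemma 7.1 applies at $\tau^*$ with $\gamma_w=\gamma$ and $\xi=1/L$. Together with $Z_{H-I-J}(\tau)\le Z_{H-I-J}(\tau^*)$, this proves the claim, since $18+84+20=122$. ∎

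## 8 Proof of theorem 2

Let $H$ be the graph on $A\cup B$ whose edges form the support of $z$. The convex hull of its matchings that cover $A$ is described by nonnegativity, sums equal to $1$ on $A$, and sums at most $1$ on $B$. The point $z$ satisfies all the inequalities strictly, so it lies in the relative interior. At such a point the maximum-entropy law is proportional to a product of positive edge weights [17, lemma 2.3]. Thus $\mu_z$ is given by the terms of $Z_H$, with activities $0$ on $A$ and $1$ on $B$.

All ratios $\rho_u=Z_{H-u}/Z_H$ are positive here, and $\rho_w=p_w$ on $B$. Multiply the weight of each edge $vw$ by $\rho_v\rho_w$, and the activity of each vertex $u$ by $\rho_u$. The law is unchanged. Now every ratio equals $1$, and $\tau_w=p_w$ on $B$. By lemma 6.1(1), extended by continuity, the new weights satisfy
$$z_{vw}=\omega_{vw}\,r_v^H\,r_w^{H-v}\ge\omega_{vw}.$$

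Obtain $H'$ by deleting the vertices specified by $\mathcal E$ and their partners. We may assume that $F$ is a matching of $H'$ that avoids $J$, since otherwise the probability is zero. Then

$$\Pr(F\subseteq M,\ J\text{ is unmatched}\mid\mathcal E)=\prod_{vw\in F}\omega_{vw}\prod_{w\in J}p_w\cdot\frac{Z_{H'-V(F)-J}}{Z_{H'}}.\tag{4}$$

Give $A$ a positive activity $y$, small enough that $R(H,\tau)\le1+1/K$. Under either hypothesis, lemma 6.2 applies with $\xi=1/(K(c+1))$. So all ratios are at most $1+O(1/K)$ after any $2c+1$ or fewer deletions. If $F=\{vw\}$ and $J=\emptyset$, the quotient in (4) is therefore $r_v^{H'}r_w^{H'-v}\le1+O(1/K)$.

For general $F$ and $J$, apply § 7 to $H'$, deleting $V(F)\cap A$ from one side and $(V(F)\cap B)\cup J$ from the other.

- In case (a), use lemma 7.2 with $L=\sqrt K$. Here $L^2\gamma\le p_w\le1$.
- In case (b), use lemma 7.1 with $\xi=1/K$. Its hypothesis holds because $1+h_w/p_w\le1/p_w\le1/\gamma_w$.

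In both cases the quotient is at most $\mathrm e^{|F|}(1+O(1/K))^{2|F|+|J|}$ with $K$ replaced by $\sqrt K$ in case (a). The implied constants are absolute. Let $y\to0$, use $\omega\le z$, and take $K$ large. ∎

## 9 Proof of theorem 1

For a set $S$ of records write $P(i,S)=\sum_{j\in S}P_{ij}$. We use the same convention for other vectors and matrices.

**Lemma 9.1** *Let $0<\varepsilon\le1$ and $a_i\ge1/\delta_i$. In polynomial time one can find a set $U_0$ of at most $32\sum_ia_i/\varepsilon$ records with the following property. For any $U\supseteq U_0$ one can find, in polynomial time, a matrix $0\le z\le(1+\varepsilon)P$ on the records outside $U$, with sum $1$ at each of them, whose user slacks satisfy*
$$\min(1,a_i)\le p_i\le\max\big(a_i,\,P(i,U)\big).$$

**Proof.** The matrix $Q=P^{\mathsf T}P$ on records is symmetric and doubly stochastic. Put $\alpha_j=(2/\varepsilon)\sum_ia_iP_{ij}$ and $\bar\alpha=\sum_j\alpha_j=2\sum_ia_i/\varepsilon$. Since $P_{ij}\le a_i$, we have $Q_{jk}\le\alpha_k$. The function
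$$f(S)=\alpha(S)-Q(S,S^c)$$
is supermodular, and it can be maximized over the subsets of a given set by a minimum cut.

*Choosing $U_0$.* Start with the records that have $\alpha_j>1/8$. There are at most $8\bar\alpha$ of them. Let $S$ maximize $f$ among the sets disjoint from $U_0$, and stop if $f(S)\le0$. Otherwise some $j\in S$ has $Q(j,S^c)<\alpha_j\le1/8$. Add $j$ to $U_0$ and repeat.

To count these steps, let $\Phi\in[0,2\bar\alpha]$ be the maximum of $\alpha+f$ over the sets disjoint from $U_0$. Let $S'$ attain it after $j$ is added, and put $N=S\setminus S'$, so that $j\in N$. The set $S\cup S'$ was allowed before the step. By supermodularity, the step lowers $\Phi$ by at least
$$\alpha(N)+f(S)-f(S\cap S').$$
If $\alpha(N)\ge1/4$, this is at least $1/4$ by the choice of $S$. Otherwise $Q(j,N)\le\alpha(N)<1/4$, and
$$f(S)-f(S\cap S')\ge f\big((S\cap S')\cup\{j\}\big)-f(S\cap S')\ge1-2\big(Q(j,S^c)+Q(j,N)\big)\ge\tfrac14.$$
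So there are at most $8\bar\alpha$ steps, and $|U_0|\le16\bar\alpha$.

*Finding $z$.* For $x\in[0,1]$, the number $g=x+\varepsilon x(1-x)$ is at most $\min(1,(1+\varepsilon)x)$. Hence
$$g-2ax\le(1-a)g\le\min\big((1-a)_+,\,(1+\varepsilon)x\big)\qquad(a\ge0).$$
Let $S$ be disjoint from $U$. Take $x=P(i,S)$ and $a=a_i$, and sum over $i$:
$$\sum_i\min\big((1-a_i)_+,\,(1+\varepsilon)P(i,S)\big)\ge|S|-\varepsilon f(S)\ge|S|.$$
By the max-flow min-cut theorem, there is a matrix $0\le z\le(1+\varepsilon)P$ with sum $1$ at each record outside $U$ and load at most $(1-a_i)_+$ at each user $i$.

By linear programming, choose such a $z$ closest in $\ell_1$ to the restriction of $P$. Suppose the load of a user $i$ is below both $(1-a_i)_+$ and $1-P(i,U)$. Regard $z-P$ as a flow, directed from user to record where it is negative and from record to user where it is positive. It is conserved at records and has net outflow at $i$. So it contains a path from $i$ to a user with net inflow. Moving $z$ slightly toward $P$ along this path preserves feasibility and reduces the distance, a contradiction. This proves the upper bound on $p_i$. ∎

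**The release.** Let $K_0\ge2/\varepsilon$ be a constant valid in theorem 2 for accuracy $\varepsilon$, and take $a_i$ as in algorithm 1. We use the inequality $(m-k)!/m!\le(\mathrm e/m)^k$.

If $\sum_ia_i\ge n$, blank every record and let $M$ be uniform. After at most $c\le\eta n/4$ leaks, one further pair has probability at most $1/(n-c)$, and $k$ further pairs have probability at most $(\mathrm e/(n-c))^k$. This gives (R1) and (R2).

Otherwise, enlarge $U_0$ if necessary to a set $U$ of $\lceil\sum_ia_i\rceil$ records. Then $|U|\le32\sum_ia_i/\varepsilon$, which is the required bound. For either choice of the $a_i$,
$$a_i\delta_i\le\sum_ka_k\le|U|.$$
For the first choice this follows from $\delta_i\le n$. For the second, use also that $\varphi(x)=(c+1+\ln x)/x$ decreases on $[1,n]$ while $x\varphi(x)$ increases. Consequently $p_i\le|U|/\delta_i$ and $|U|\ge2K_0(c+1)$. In particular, $|U|/(|U|-c)\le1+\varepsilon$.

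The marginal of $(i,j)$ is $z_{ij}\le(1+\varepsilon)/\delta_i$ if $j\notin U$, and $p_i/|U|\le1/\delta_i$ if $j\in U$.

Users with $a_i\ge1$ have $p_i=1$ and always receive blank records. Apply theorem 2 with $A$ the records outside $U$ and $B$ the remaining users. The first choice of $a_i$ gives condition (a). The second gives condition (b) with $\gamma_i=(1+\varepsilon)/\delta_i$.

Conditioning on $C\subseteq M$ conditions $\mu_z$ on an event $\mathcal E$ of the allowed form. It leaves a uniform bijection onto at least $|U|-c$ blank records. Given $F$, let $J$ be the set of users that it sends to blank records. Apply theorem 2 to $J$ and the other pairs of $F$, and multiply by the probability that the bijection agrees with $F$. This gives (R2) with constant $\mathrm e(1+\varepsilon)^2$. For a single pair it gives the bound $(1+\varepsilon)^2/\delta_i$, and hence (R1).

**Running time.** We use two published results.

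- Jerrum, Sinclair and Vigoda [18] give a fully polynomial randomized approximation scheme for the total weight of the perfect matchings of a bipartite graph. They also sample from the weighted law, to total variation distance $\zeta$, in time polynomial in the input length and $\ln(1/\zeta)$. Matchings that cover $A$ reduce to perfect matchings by adding vertices joined to all of $B$ with weight $1$.
- Singh and Vishnoi [17, theorems 1.1 and 2.8] take such a counting algorithm and a point at inverse-polynomial distance from the relative boundary of the polytope. In polynomial time they find edge weights whose marginals approximate that point to any inverse-polynomial accuracy.

Delete the entries of $z$ below $\varepsilon n^{-4}$ and renormalize at each record. All slacks were at least $1/n$, so the surviving entries and the slacks change by factors $1\pm O(\varepsilon)$. The new point is at inverse-polynomial distance from the relative boundary for its support.

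With failure probability at most $2^{-n}$, compute weights whose marginals $z'$ and slacks agree with those of this point to factors $1\pm\varepsilon$. Their product law is exactly $\mu_{z'}$. The factor $2$ in the definition of $a_i$ leaves room to apply theorem 2 to $z'$.

Every matching in the support of $\mu_{z'}$ has probability at least $2^{-\mathrm{poly}(n)}$. Sample with $\zeta$ equal to $\varepsilon$ times this bound, returning a fixed matching of the support if the sampler fails. Every probability then changes by a factor $1\pm O(\varepsilon)$. Taking $\varepsilon$ to be a small enough multiple of $\eta$ completes the proof. ∎

## 10 Proof of theorem 4.1

Fix the adversary's coins, and assume that it never acts on a user who is already identified. Give each pair the weight $(\mathrm e+1/20)\Pr((i,j)\in M)$. The pairs that an action of price $\pi$ can discover have total weight at most $3\pi$. For a guess this follows from (R1). For a corruption it holds because a user's marginals sum to $1$.

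Let $\Sigma_s$ be the sum, over all possible sequences of the first $s$ discoveries, of the product of their weights. By (R2), $\Pr(N\ge s)\le\Sigma_s$.

We show by induction on $s$ that $\Sigma_s\le(3T)^s/s!$ for every strategy with budget $T$. Until the first discovery, the actions form a fixed sequence, with prices $\pi_1,\pi_2,\dots$. Splitting according to the first discovery,
$$\Sigma_s\le\sum_k3\pi_k\frac{\big(3(T-\pi_1-\dots-\pi_k)\big)^{s-1}}{(s-1)!}\le\int_0^{3T}\frac{x^{s-1}}{(s-1)!}\,dx=\frac{(3T)^s}{s!}.$$

Finally, $\sum_{s\ge1}\min(1,x^s/s!)\le4x$ for all $x\ge0$. For $x\le1$ the sum is at most $\mathrm e^x-1\le2x$. For $x>1$, the terms with $s\le3x$ contribute at most $3x$, and the others contribute at most $1$. So $\mathbb EN\le12T$. ∎

## 11 Proof of theorem 4.3

Let $G$ be the symmetric subgraph, and let $K$ be an integer valid in theorem 2 for $\eta=1$. The claim is trivial for $\delta\le2K$, so assume $\delta>2K$.

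Let $A$ be the set of users. Let $B$ consist of the records and of $K$ private vertices for each user. Put $z=(1-K/\delta)/\delta$ on the edges of $G$, and $z=1/\delta$ between a user and each of its private vertices. All slacks are at least $K/\delta$. By theorem 2(a), $M'\sim\mu_z$ contains any given $s$ edges with probability at most $(2\mathrm e/\delta)^s$.

Draw an arc $i\to j$ when $M'$ matches user $i$ to record $j$. This partitions $\{1,\dots,n\}$ into directed cycles and paths. The last vertex of each path is matched to a private vertex.

Define $M$ as follows. On cycles, follow the arcs. On each path, pair consecutive vertices from the start and let each pair exchange records. If the last vertex is left over, give it its own record. By the assumptions on $G$, this is a perfect matching of $G$.

Call an unordered pair $\{i,j\}$, possibly with $i=j$, *active* if $M$ contains $(i,j)$ or $(j,i)$. An active pair forces one of at most $K+1$ edges into $M'$. For $i\ne j$ these are $(i,j)$ and $(j,i)$. For $i=j$ they are $(i,i)$ and the private edges of $i$. These lists are disjoint for different pairs. So any given $s$ pairs are all active with probability at most $(2\mathrm e(K+1)/\delta)^s$.

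Strengthen the adversary by answering both $(i,j)$ and $(j,i)$ at each guess. An active pair has at most three possible answers. For fixed coins, the times and answers of the first $s$ active pairs found determine those pairs. Hence the probability of finding $s$ active pairs is at most
$$\binom ks\,3^s\Big(\frac{2\mathrm e(K+1)}\delta\Big)^s\le\frac{\big(6\mathrm e(K+1)k/\delta\big)^s}{s!}.$$
Each active pair identifies at most two users. The last estimate of § 10 completes the proof. ∎

## 12 Appendix: the worst-case example of theorem 4.2

We adapt the chains of nearly complete blocks used by Goel, Kapralov and Khanna [19]. Write $\delta=b_1+\dots+b_m$ with $1\le b_k\le\lceil\delta/m\rceil$. A *gadget* consists of:

- a complete bipartite *source* with $\delta$ users and $\delta-1$ records;
- a complete bipartite *sink* with $\delta-1$ users and $\delta$ records;
- for each $k$, a chain of $m-1$ blocks, each a copy of $K_{\delta,\delta}$ with a matching of size $b_k$ removed.

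Partition the source's users, and likewise the sink's records, into groups of sizes $b_1,\dots,b_m$. Chain $k$ has $m$ *links*, each a matching of size $b_k$. The first joins group $k$ of the source to the deficient records of the first block. The next ones join the deficient users of each block to the deficient records of the following block. The last joins the deficient users of the last block to group $k$ of the sink.

The gadget is $\delta$-regular and has $2\delta-1+m(m-1)\delta\le m^2\delta$ users.

In any perfect matching of the gadget, exactly one user leaves the source. The blocks are balanced, so every link of the chain it enters contains a matched edge. The adversary finds this chain by guessing the $\delta$ edges that leave the source. It then guesses the remaining $(m-1)b_k\le2\delta$ link edges of that chain. This identifies $m$ users.

Take any number of disjoint gadgets. To realize this graph, let $d=n$, let $\mathbf X$ be its biadjacency matrix, and let record $j$ have a $1$ in position $j$ and stars elsewhere.

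If fewer than $n/(m^2\delta)$ records are altered, some gadget has no altered record. Its records are compatible only with its own users. So $M$ restricts to a perfect matching of that gadget, and the attack succeeds. ∎
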